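\documentclass{article}
\usepackage[utf8]{inputenc}
\usepackage[T1]{fontenc}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}

\theoremstyle{plain}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\theoremstyle{definition}
\newtheorem{remark}{Remark}

\newcommand{\X}{\boldsymbol{\chi}}
\newcommand{\SF}{\mathcal{S}_{\mathcal{F}}}
\newcommand{\cN}{\mathcal{N}}
\newcommand{\cG}{\mathcal{G}}
\newcommand{\cO}{\mathcal{O}}
\newcommand{\ind}[1]{\mathbf{1}_{\{#1\}}}

\title{A short proof of the convergence rates in functional relative error regression under left truncation and right censoring}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Boucetta, Guessoum and Ould-Said gave pointwise and uniform almost sure rates for a relative error regression estimator with a functional covariate and a truncated and censored response. We derive both rates from one elementary inequality: a suitably stopped product-limit integral obeys the moment generating function bound of a complete-data mean. The proof needs no pseudo-estimator, no strong representation and no law of the iterated logarithm. Two conditions used tacitly in the original proof are made explicit, and counterexamples show that neither can be deleted.
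\end{abstract}

\section{Introduction}\label{sec1}

In many lifetime studies the covariate recorded for a subject is a curve. Following Ferraty and Vieu \cite{FV}, we treat it as a random element $\X$ of a semi-metric space $(\mathcal F,d)$. For a positive response $Y$, the predictor that minimizes the relative error $\mathbb E[((Y-r(\X))/Y)^2\mid\X]$ was found by Park and Stefanski \cite{PS}:
\[
r(\chi)=\frac{r_1(\chi)}{r_2(\chi)},\qquad r_\ell(\chi)=\mathbb E[Y^{-\ell}\mid\X=\chi],\quad \ell=1,2.
\]
Kernel estimators of $r$ are studied in \cite{Jones} for a real covariate and in \cite{Dem} for a functional one. Truncated responses are treated in \cite{Alt} and censored responses in \cite{Mech,Fet}.

Boucetta, Guessoum and Ould-Said \cite{BGO} obtained pointwise and uniform rates under simultaneous left truncation and right censoring (LTRC). Theirs is the only proof of these results that we know. It compares the estimator with a pseudo-estimator built from the true weights. This comparison rests on two laws of the iterated logarithm, one from the strong representation of Gijbels and Wang \cite{GW} and one from Zhou and Yip \cite{ZY}. The pseudo-estimator is then handled by the covering method of Ferraty, Laksaci, Tadj and Vieu \cite{FLTV}.

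Our aim is a simpler proof of the same rates, in which the weights are never shown to converge. The estimator is a ratio of two product-limit integrals. As long as the weights stay below $1/k$, such an integral concentrates like a mean of $k$ complete observations (Lemma~\ref{L1}). For $k$ proportional to $n$, the same inequality shows that almost no mass is left when the weights reach $1/k$ (Lemma~\ref{L2}). The tools are Fubini's theorem, the inequalities of Bernoulli, Jensen and Markov, and the Borel--Cantelli lemma.

The statements in \cite{BGO} omit two conditions that their proofs use, and they are false without them. One concerns the right tail of $Y$. The other, needed only for uniformity, concerns the edge of the kernel. They appear below as (S) and (K).

Several ingredients are classical. Product-limit integrals with covariates come from Stute \cite{Stute} and, for LTRC data, from \cite{SGV}. Their link with inverse probability weights goes back to \cite{HY,SD}. The compensation identity and the use of stopping belong to the martingale method of Gill \cite{Gill}, which Akritas \cite{Akr} applied to integrals. Domination of moment generating functions by the independent case is an idea of Hoeffding \cite{Hoef}, and \cite{Ai} obtains such a domination for $U$-statistics through Bernoulli's inequality. Bracketing is standard \cite{VW}. The closest concentration result we know is Goldberg's Bernstein inequality \cite{Gold}, which allows no truncation and requires a positive probability of being at risk at the right endpoint. We have not found Lemma~\ref{L1} in the literature.

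Sections~\ref{sec2} and~\ref{sec3} describe the model and the estimator. Sections~\ref{sec4} and~\ref{sec5} state the two theorems. Section~\ref{sec6} gives the counterexamples, and Section~\ref{sec7}, which does not depend on them, gives the proofs.

\section{LTRC model}\label{sec2}

The pair $(\X,Y)$, the censoring time $S$ and the truncation time $T$ are independent. The distribution functions of $Y,S,T$ are $F,G,L$. The variables $Y$ and $S$ are positive, and $F$ and $G$ are continuous. Put $Z=\min(Y,S)$, with distribution function $H$, and $\delta=\ind{Y\le S}$. For a distribution function $W$, write $\bar W=1-W$ and let $a_W,b_W$ be the endpoints of its support. As in \cite{BGO}, we assume $a_L<a_H$. Hence $L(a)>0$, where $a:=a_F$.

A subject is recorded only if $Z\ge T$, an event of probability $\alpha>0$. We write $\mathbb P,\mathbb E$ for the population and $\mathbf P,\mathbf E$ for the recorded subjects. Thus under $\mathbf P$ the vectors $(\X_i,Y_i,S_i,T_i)$ are independent, each with the law of $(\X,Y,S,T)$ given $Z\ge T$. The data are $(\X_i,Z_i,T_i,\delta_i)$, $i\le n$. Almost surely the $Z_i$ differ from each other and from the $T_j$.

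Let $R(t)=\#\{i:T_i\le t\le Z_i\}$ be the number at risk. The product-limit estimators \cite{TJW,LB} are
\[
\bar F_n(t)=\prod_{Z_i\le t}\Big(1-\frac{\delta_i}{R(Z_i)}\Big),\quad
\bar G_n(t)=\prod_{Z_i\le t}\Big(1-\frac{1-\delta_i}{R(Z_i)}\Big),\quad
L_n(t)=\prod_{T_i>t}\Big(1-\frac1{R(T_i)}\Big).
\]
As usual, $j$ truncation times tied at $s$ contribute the single factor $1-j/R(s)$.

Let $\cN\subset\mathcal F$ be the neighborhood in which estimation takes place, specified in Sections~\ref{sec4} and~\ref{sec5}. We assume throughout:
\begin{itemize}
\item[(S)] There is $b$ with $G(b)<1$ such that $Y\le b$ a.s.\ on $\{\X\in\cN\}$.
\end{itemize}

\begin{remark}
The proof of Lemma~3 in \cite{BGO} places the uncensored responses below a number $b<b_H$, and identity (8) there requires $\bar G(Y)>0$. Together these give (S). We do not require $b<b_H$, which would exclude the basic case $b=b_F<b_G$.
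\end{remark}

\section{Construction of the estimator}\label{sec3}

For a kernel $K$ and a bandwidth $h=h_n$, put $K_\chi(x)=K(d(\chi,x)/h)$ and $q_n=L_n\bar G_n$. The estimator of \cite{BGO} is
\begin{equation}\label{est}
\widehat r_n(\chi)=\frac{\sum_i W_iK_\chi(\X_i)Z_i^{-1}}{\sum_i W_iK_\chi(\X_i)Z_i^{-2}},
\end{equation}
with weights $W_i$ proportional to $\delta_i/q_n(Z_i)$. Whenever these weights are defined, we may take them to be the jumps of $F_n$:
\begin{equation}\label{W}
W_i=\delta_i\,\bar F_n(Z_i-)/R(Z_i).
\end{equation}
Indeed, let $y<y'$ be consecutive uncensored times. Each entry or censoring between them multiplies the number at risk and $q_n$ by the same factor, so $R(y')/q_n(y')=(R(y)-1)/q_n(y)$. Also $\bar F_n(y'-)=\bar F_n(y-)(R(y)-1)/R(y)$. Therefore $q_n(t)\bar F_n(t-)/R(t)$ has the same positive value at all uncensored times.

From now on we use the weights \eqref{W}, which are always defined. Let $Q$ be the population law of $(\X,Y)$, and write
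\[
Qg=\mathbb E\,g(\X,Y),\qquad Q_ng=\sum_{i=1}^nW_i\,g(\X_i,Z_i).
\]

\section{Pointwise almost sure convergence}\label{sec4}

Fix $\chi\in\mathcal F$ and a neighborhood $\cN$ of $\chi$. Let $B(\chi,\rho)$ be the closed ball and $\phi_\chi(\rho)=\mathbb P(\X\in B(\chi,\rho))$. The letters $c,C$ denote positive constants that may change between occurrences. The assumptions are numbered as in \cite{BGO}.
\begin{itemize}
\item[(H1)] $\phi_\chi(\rho)>0$ for $\rho>0$, and $\phi_\chi(0+)=0$.
\item[(H2)] $|r_\ell(x)-r_\ell(x')|\le Cd(x,x')^{k_\ell}$ for $x,x'\in\cN$ and $\ell=1,2$, where $k_\ell>0$.
\item[(H3)] $K$ is measurable and $c\mathbf 1_{[0,1]}\le K\le C\mathbf 1_{[0,1]}$.
\item[(H4)] $h\to0$ and $\log n/(n\phi_\chi(h))\to0$.
\item[(H5)] $\mathbb E[Y^{-m}\mid\X=x]\le C$ for all $m\ge2$ and $x\in\cN$.
\end{itemize}

\begin{remark}\label{rmom}
A conditional moment is determined only almost everywhere, so (H5) is read on $\cN$, which is how \cite{BGO} uses it. Integrating over $\cN$ and letting $m\to\infty$ gives, with $c_0=1$,
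\begin{equation}\label{low}
Y\ge c_0>0\quad\text{a.s. on }\{\X\in\cN\}.
\end{equation}
We use (H5), and (H10)'s moment bound below, only through \eqref{low}. If $T\ge0$, then \eqref{low} needs no moment condition, because $a>a_L\ge0$. Remark~\ref{rlast} treats constants that depend on $m$.
\end{remark}

\begin{theorem}\label{T1}
Under {\rm(S)} and {\rm(H1)--(H5)},
\[
|\widehat r_n(\chi)-r(\chi)|=\cO(h^{k_1})+\cO(h^{k_2})+\cO\bigg(\sqrt{\frac{\log n}{n\phi_\chi(h)}}\bigg)\quad\text{a.s.}
\]
\end{theorem}

\section{Uniform almost sure convergence}\label{sec5}

Let $\SF\subset\mathcal F$ and $\cN=\{x:d(x,\SF)<\beta\}$ for some $\beta>0$. Put $\epsilon=(\log n)/n$. Let $\psi_n=\psi_{\SF}(\epsilon)$ be Kolmogorov's entropy, the logarithm of the least number of open $\epsilon$-balls that cover $\SF$. As before, $h\to0$, and $K$ is nonnegative and vanishes outside $[0,1]$.
\begin{itemize}
\item[(H6)] $0<c\phi(\rho)\le\phi_\chi(\rho)\le C\phi(\rho)$ for $\chi\in\SF$ and $\rho>0$, where $\phi(0+)=0$ as in (H1).
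\item[(H7)] The bounds of (H2) hold on $\cN$.
\item[(H8)] $K$ is Lipschitz on $[0,1]$.
\item[(H9)] $\phi'<C$ near $0$. For large $n$, $\frac{(\log n)^2}{n\phi(h)}<\psi_n<\frac{n\phi(h)}{\log n}$. For some $\gamma>1$, $\sum_ne^{(1-\gamma)\psi_n}<\infty$.
\item[(H10)] The bound of (H5) holds on $\cN$, and $\inf_{\SF}r_2>0$.
\end{itemize}
The condition on the kernel is the following.
\begin{itemize}
\item[(K)] Uniformly in $\chi\in\SF$, we have $\mathbb EK_\chi(\X)\ge c\phi(h)$ and $K(1)\,\mathbb P(|d(\chi,\X)-h|\le2\epsilon)=\cO(\epsilon)$.
\end{itemize}

\begin{remark}
The first part of (K) follows from (H3) and (H6), and is invoked in the proof of Lemma~6 in \cite{BGO}. That proof also applies the Lipschitz bound for $K$ across the point $1$. This amounts to $K(1)=0$, in which case the second part is trivial. Condition (K) also admits $K(1)>0$, for instance when the functions $\phi_\chi$ themselves satisfy the derivative bound in (H9).
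\end{remark}

\begin{theorem}\label{T2}
Under {\rm(S)}, {\rm(K)} and {\rm(H6)--(H10)},
\[
\sup_{\chi\in\SF}|\widehat r_n(\chi)-r(\chi)|=\cO(h^{k_1})+\cO(h^{k_2})+\cO\Bigg(\sqrt{\frac{\psi_{\SF}\big(\frac{\log n}{n}\big)}{n\phi(h)}}\Bigg)\quad\text{a.s.}
\]
\end{theorem}

\section{Counterexamples}\label{sec6}

Here $K=\mathbf 1_{[0,1]}$ and $T$ is uniform on $[-1,0]$, so nobody is truncated. Each example satisfies all the assumptions above except the one under discussion.

\subsection{The right tail}

Let $\X$ be uniform on $\SF=\mathcal F=[0,1]$ and $h=n^{-1/3}$. Let $Y$ be uniform on $[1,3]$ and independent of $\X$, and let $S$ be uniform on $[1,\frac32]$. The estimator is a weighted mean of the $Z_i$, so $\widehat r_n\le\frac32<\frac32\log3=r$. Both theorems therefore fail without (S).

Equal supports for $F$ and $G$ do not suffice either. Take instead $Y=1+\X$ and $\bar G(t)=(2-t)^9$ on $[1,2]$. The ball $B(1,h)$ contains an uncensored observation with probability at most $nh^{10}$. This is summable, so $\widehat r_n(1)$ is eventually $0/0$.

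\subsection{The edge of the kernel}

Let $\mathcal F$ be the space of null sequences, with the supremum norm and unit vectors $e_i$. Let $V$ be uniform on $\SF=\prod_{i\ge1}\{0,2^{-i}\}$. Independently, let $\mathbb P(J=j)=2^{-j}$ for $j\ge1$, and given $J=j$ let $I$ be uniform on $2^{20j}$ integers larger than $j+1$. Put $\X=V+2^{-J}e_I$. For $\chi\in\SF$,
\[
d(\chi,\X)\le2^{-j}\iff V_i=\chi_i\text{ for all }i<j,\text{ and either }J>j\text{ or }(J=j,\ V_I\le\chi_I).
\]
Thus (H6) holds with $\phi(\rho)=\min(\rho^2,1)$, and $\psi_n\asymp\log n$. Take $h=2^{-j}$ with $j=\lceil\frac14\log_2n\rceil$. Let $Y$ be uniform on $[1,2]$ and independent of $(V,I,J)$, and let $S>3$. Then $r=2\log2<\frac32$.

Outside an event of probability at most $n^{-3}$, the observations with $J=j$ have distinct indices $I$. Choose $\chi\in\SF$ whose nonzero coordinates are the indices $I$ of those among them with $Y>\frac32$. The observations in $B(\chi,h)$ are then those in $B(0,h)$, together with those for which
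\[
V_1=\dots=V_{j-1}=0,\qquad J=j,\qquad V_I\ne0,\qquad Y>\tfrac32.
\]
The two groups have probabilities $3h^2$ and $h^2/2$. Since $nh^2\asymp\sqrt n$, Bernstein's inequality gives, for this random $\chi$,
\[
\widehat r_n(\chi)\longrightarrow\frac{6\,\mathbb EY^{-1}+\mathbb E[Y^{-1}\mid Y>\frac32]}{6\,\mathbb EY^{-2}+\mathbb E[Y^{-2}\mid Y>\frac32]}>r\quad\text{a.s.}
\]
So Theorem~\ref{T2} fails without (K).

\subsection{The moment constant}\label{exmom}

Let $\X$ be uniform on $\SF=[0,1]$, $S>3$ and $h=(\log n)^3/n$. Let $Y$ be independent of $\X$, with $F(y)=e^{-(\log y)^2}$ on $(0,1]$. All its negative moments are finite. Almost surely, for large $n$, $\min_iY_i\le e^{-\sqrt{\log n}/2}$ and every $h$-ball contains $\cO((\log n)^3)$ observations. At the covariate of the smallest response, the Cauchy--Schwarz inequality gives $\widehat r_n\le C(\log n)^{3/2}\min_iY_i\to0$. Hence, when $a=0$, the constant in (H10) cannot be allowed to depend arbitrarily on $m$.

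\section{Proofs}\label{sec7}

\subsection*{Proof of Theorem \ref{T1}}

For $\ell=1,2$ put
\[
w_\ell(y)=y^{-\ell}\ind{c_0\le y\le b},\qquad g_{\chi,\ell}(x,y)=K_\chi(x)w_\ell(y),\qquad
\widehat r_{\ell,n}(\chi)=\frac{Q_ng_{\chi,\ell}}{\mathbb EK_\chi(\X)}.
\]
For large $n$ we have $B(\chi,h)\subset\cN$, so by (S) and \eqref{low} the indicator in $w_\ell$ almost surely has no effect. Thus $\widehat r_n=\widehat r_{1,n}/\widehat r_{2,n}$, and $Qg_{\chi,\ell}/\mathbb EK_\chi(\X)$ is an average of $r_\ell$ over $B(\chi,h)$. By (H2),
\begin{equation}\label{bias}
|\widehat r_{\ell,n}(\chi)-r_\ell(\chi)|\le Ch^{k_\ell}+\frac{|(Q_n-Q)g_{\chi,\ell}|}{\mathbb EK_\chi(\X)}.
\end{equation}
When $\widehat r_{2,n}>0$, the estimator is a weighted mean of numbers in $[0,b]$, and so
\begin{equation}\label{ratio}
r_2\,|\widehat r_n-r|=|(\widehat r_{1,n}-r_1)-\widehat r_n(\widehat r_{2,n}-r_2)|\le|\widehat r_{1,n}-r_1|+b\,|\widehat r_{2,n}-r_2|.
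\end{equation}
It remains to bound $Q_n-Q$.

Since $\mathbb P(\X\in\cN)>0$, (S) gives $b>a$. Set
\[
\kappa=L(a)\bar G(b)/\alpha>0,\qquad k=\kappa n/6,\qquad
\sigma=\min\{t\ge a:\ k\bar F_n(t)\ge R(t+)\}.
\]
Both sides of the last inequality are right-continuous step functions, and $R(t+)=0$ for $t\ge\max_iZ_i$. So the minimum exists, and $\sigma<b_F$ a.s. Taking left limits gives
\begin{equation}\label{p}
p(t):=k\bar F_n(t-)/R(t)\in[0,1)\qquad\text{for }a<t\le\sigma.
\end{equation}
We stop $Q_n$ at $\sigma$ and spread the remaining mass according to the true law:
\[
Q_n^*g=\sum_{Z_i\le\sigma}W_i\,g(\X_i,Z_i)+\bar F_n(\sigma)\,Q(g\mid y>\sigma).
\]

\begin{lemma}\label{L1}
For every bounded measurable $g$, \ $\mathbf E\exp(kQ_n^*g)\le(Qe^g)^k$.
\end{lemma}

\begin{proof}
For $a\le t<b_F$ define $m(t)=Q(e^g\mid y>t)$, $u(x,t)=e^{g(x,t)}/m(t)$ and
\[
\Phi(t)=\exp\Big(k\sum_{Z_i\le t}W_i\,g(\X_i,Z_i)+k\bar F_n(t)\log m(t)\Big).
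\]
Then $\Phi\le e^{k\|g\|_\infty}$ and $\Phi(a)=(Qe^g)^k$. By Jensen's inequality, $\Phi(\sigma)\ge\exp(kQ_n^*g)$. So it suffices to show that $\mathbf E\Phi(\sigma)\le\Phi(a)$.

Define the bounded random function
\[
A(x,t)=\Phi(t-)\,p(t)\,(u(x,t)-1)\quad\text{for }a<t\le\sigma,\qquad A(x,t)=0\quad\text{otherwise}.
\]
At an uncensored time $Z_i\le\sigma$ we have $kW_i=p(Z_i)$, so $\Phi$ is multiplied by $u(\X_i,Z_i)^{p(Z_i)}$. By \eqref{p} and Bernoulli's inequality $u^p-1\le p(u-1)$, this jump is at most $A(\X_i,Z_i)$.

Between the jumps, $d\Phi=\Phi\,pR\,d\log m$. Since $F$ is continuous, differentiating $m(t)\bar F(t)=\int_{y>t}e^g\,dQ$ in the Stieltjes sense gives
\[
d\log m(t)=-\int_{x\in\mathcal F}(u(x,t)-1)\,\frac{Q(dx,dt)}{\bar F(t)}.
\]
Adding the two contributions and writing $R$ as a sum of indicators, we obtain
\begin{equation}\label{comp}
\Phi(\sigma)-\Phi(a)\le\sum_{i=1}^n\bigg[\delta_iA(\X_i,Z_i)-\int\ind{T_i\le t\le Z_i}A(x,t)\frac{Q(dx,dt)}{\bar F(t)}\bigg].
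\end{equation}

Each bracket has mean zero. To see this, condition on $S_i$, $T_i$ and all the other subjects. Then $(\X_i,Y_i)$ has law $Q(\,\cdot\mid y\ge T_i)$. In particular, for $t\ge T_i$ the event $\{Y_i\ge t\}$ has probability $\bar F(t)/\bar F(T_i)$. The value $A(x,t)$ depends only on $R(t)$ and on what is observed strictly before $t$. So on $\{Y_i\ge t\}$ it equals the value $A_i(x,t)$ computed with $Y_i=\infty$, which does not involve $(\X_i,Y_i)$. Both terms in the bracket therefore have conditional expectation
\[
\frac1{\bar F(T_i)}\int\ind{T_i\le t\le S_i}A_i(x,t)\,Q(dx,dt).
\]
The same computation with $|A|$ shows that both are integrable. Taking expectations in \eqref{comp} finishes the proof.
\end{proof}

Chernoff's argument now applies as for complete data. If $s>0$ and $|sg|\le1$, then Lemma~\ref{L1} and the bound $e^z\le1+z+z^2$ for $|z|\le1$ give $\mathbf E\exp(\pm ks(Q_n^*-Q)g)\le\exp(ks^2Qg^2)$. By Markov's inequality,
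\[
\mathbf P\Big(|(Q_n^*-Q)g|>s\,Qg^2+\frac{z}{ks}\Big)\le2e^{-z}\qquad(z>0).
\]
Let $s=s_n$ be deterministic, let $\cG_n$ be a deterministic finite family of such functions, and put $\lambda=n^{-1}\log(n|\cG_n|)$. Take $z=\log(n^2|\cG_n|)$. The union bound and the Borel--Cantelli lemma show that, almost surely,
\begin{equation}\label{chern}
|(Q_n^*-Q)g|\le s\,Qg^2+\cO(\lambda/s)\qquad\text{uniformly in }g\in\cG_n.
\end{equation}
The same bound holds for an ordinary mean of $n$ independent copies of a variable, since it satisfies the inequality of Lemma~\ref{L1} with equality and $k=n$. Recall that $\epsilon=(\log n)/n\le\lambda$.

\begin{lemma}\label{L2}
Almost surely, $\bar F_n(\sigma)\ind{\sigma<b}=\cO(\epsilon)$.
\end{lemma}

\begin{proof}
For $t\ge a$ let $D_n(t)=n^{-1}\#\{i:T_i\le a,\ S_i>b,\ Y_i>t\}$. Its mean is $\kappa\bar F(t)$, and $nD_n(t)\le R(t+)$ for $t<b$. Choose $a=t_0<\dots<t_n=b_F$ with $F(t_j)=j/n$. Apply \eqref{chern} and its version for ordinary means to indicators, with $s=\frac12$. Almost surely, uniformly over the grid points $t$,
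\[
Q_n^*(y>t)\le\tfrac32\bar F(t)+\cO(\epsilon),\qquad D_n(t)\ge\tfrac\kappa2\bar F(t)-\cO(\epsilon).
\]
By monotonicity these bounds hold uniformly on $[a,b_F)$, hence at $t=\sigma$. If $\sigma<b$, then $D_n(\sigma)\le R(\sigma+)/n\le\frac\kappa6\bar F_n(\sigma)$, and therefore
\begin{equation}\label{chain}
\bar F_n(\sigma)=Q_n^*(y>\sigma)\le\tfrac32\bar F(\sigma)+\cO(\epsilon)\le\tfrac3\kappa D_n(\sigma)+\cO(\epsilon)\le\tfrac12\bar F_n(\sigma)+\cO(\epsilon).
\end{equation}
The claim follows.
\end{proof}

\begin{lemma}\label{L3}
Let $\cG_n$ be deterministic finite families of measurable functions that vanish for $y>b$, and let $\lambda=n^{-1}\log(n|\cG_n|)$. Suppose that $v=v_n>0$ satisfies $|g|\le\sqrt{v/\lambda}$ and $Qg^2\le Cv$ for all $g\in\cG_n$ and large $n$. Then
\[
\max_{g\in\cG_n}|(Q_n-Q)g|=\cO(\sqrt{\lambda v})\quad\text{a.s.}
\]
\end{lemma}

\begin{proof}
For $Q_n^*$ in place of $Q_n$, this is \eqref{chern} with $s=\sqrt{\lambda/v}$. The two measures agree on $\{y\le\sigma\}$, and each gives mass at most $\bar F_n(\sigma)$ to $\{y>\sigma\}$. Hence
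$|(Q_n-Q_n^*)g|\le2\sqrt{v/\lambda}\,\bar F_n(\sigma)\ind{\sigma<b}$,
which is $\cO(\sqrt{\lambda v})$ by Lemma~\ref{L2}.
\end{proof}

Apply Lemma~\ref{L3} to the single function $g_{\chi,\ell}$, with $\lambda=\epsilon$ and $v=\phi_\chi(h)$. Its conditions hold because $g_{\chi,\ell}$ is bounded and vanishes for $x\notin B(\chi,h)$, while $v/\epsilon\to\infty$ by (H4). By (H3), $\mathbb EK_\chi(\X)\ge cv$, so the last term in \eqref{bias} is $\cO(\sqrt{\epsilon/v})$ a.s. Since $r_2(\chi)>0$, we have $\widehat r_{2,n}(\chi)>0$ eventually, and \eqref{ratio} gives Theorem~\ref{T1}. \hfill$\square$

\subsection*{Proof of Theorem \ref{T2}}

Put $N=e^{\psi_n}$ and $\lambda=n^{-1}\log(2nN)$. The sequence $\psi_n$ is nondecreasing for $n\ge3$, so the convergence of the series in (H9) makes $ne^{(1-\gamma)\psi_n}$ bounded. Hence $\log n=\cO(\psi_n)$. Also $\phi(\rho)\le C\rho$ near $0$, since $\phi'<C$ and $\phi(0+)=0$. With the upper bound on $\psi_n$ in (H9), this gives
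\begin{equation}\label{orders}
\epsilon\le\lambda=\cO(\psi_n/n)=o(\phi(h)),\qquad \epsilon=o(h).
\end{equation}

Choose $\chi_1,\dots,\chi_N\in\SF$, one in each ball of a minimal cover. Every $\chi\in\SF$ is within $2\epsilon$ of some $\chi_j$. The function $K-K(1)\mathbf 1_{[0,1]}$ is Lipschitz on $[0,\infty)$ and vanishes beyond $1$. So for this $j$ and large $n$,
\[
|K_\chi(x)-K_{\chi_j}(x)|\le\Delta_j(x):=\frac{C\epsilon}h\ind{d(\chi_j,x)\le2h}+K(1)\ind{|d(\chi_j,x)-h|\le2\epsilon}.
\]
By (H6), the bound $\phi(2h)\le Ch$ and (K), we have $\mathbb E\Delta_j(\X)=\cO(\epsilon)$ uniformly in $j$.

Fix $\ell$ and put $g_j^\pm(x,y)=(K_{\chi_j}(x)\pm\Delta_j(x))w_\ell(y)$. These $2N$ functions are uniformly bounded, and
\[
g_j^-\le g_{\chi,\ell}\le g_j^+,\qquad Q(g_j^+-g_j^-)=\cO(\epsilon),\qquad Q(g_j^\pm)^2\le C\,Q|g_j^\pm|=\cO(\phi(h)).
\]
By \eqref{orders}, Lemma~\ref{L3} applies to them with $v=\phi(h)$. Since $Q_n$ and $Q$ are positive measures,
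\[
\sup_{\chi\in\SF}|(Q_n-Q)g_{\chi,\ell}|\le\max_{j,\pm}|(Q_n-Q)g_j^\pm|+\cO(\epsilon)=\cO\Big(\sqrt{\psi_n\phi(h)/n}\Big)\quad\text{a.s.}
\]
By (H7), the bound \eqref{bias} holds uniformly on $\SF$, and by (K) its denominator is at least $c\phi(h)$. Since $\inf_{\SF}r_2>0$, we have $\inf_{\SF}\widehat r_{2,n}>0$ eventually, and \eqref{ratio} gives Theorem~\ref{T2}. \hfill$\square$

\begin{remark}\label{rlast}
Suppose that the constants in (H5) and (H10) are allowed to depend on $m$. If $a>0$, then \eqref{low} holds and nothing changes. If $a=0$, Theorem~\ref{T2} fails by Section~\ref{exmom}, but Theorem~\ref{T1} remains true by the following truncation.

Take $g=K_\chi(x)y^{-\ell}\ind{y\le b}$, $v=\phi_\chi(h)$ and $M=\sqrt{v/\epsilon}\to\infty$. Since $Qg^2=\cO(v)$, Lemma~\ref{L3} applies to $\min(g,M)$. The remainder is at most $g^2/M$, so its $Q$-integral is $\cO(\sqrt{\epsilon v})$. It vanishes unless $y\le CM^{-1/2}$. By \eqref{chain}, either $\sigma\ge b$ or $\bar F(\sigma)=\cO(\epsilon)$. So such $y$ eventually lie below $\sigma$, where $W_i\le1/k$ by \eqref{p}. It therefore suffices to show that
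\[
\sum_{i\le n}Y_i^{-2\ell}\ind{\X_i\in B(\chi,h)}=\cO(nv)\quad\text{a.s.}
\]
For integers $j\ge1$ and $q$ with $2^q\ge j$, let $U_{jq}$ be this sum with $2^j$ in place of $n$, and with $B(\chi,h)$ replaced by the union of the balls $B(\chi,\rho)\subset\cN$ having $\phi_\chi(\rho)\le2^{q-j}$. Its mean is $\cO(2^q)$ and its fourth central moment is $\cO(4^q)$. Hence $\mathbf P(U_{jq}>C2^q)=\cO(4^{-q})$, which is summable over these pairs. Now choose $2^{j-1}<n\le2^j$ and $2^{q-1}<2^jv\le2^q$. By (H4), $2^q\ge j$ for large $n$, so the sum is eventually at most $U_{jq}\le4Cnv$.
\end{remark}

\end{document}
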